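\documentclass{ifacconf}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{natbib}

\newcommand{\End}{\hfill $\square$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\dd}{\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}
\begin{frontmatter}

\title{A converse Carnot theorem -- Lossless analytic port-Hamiltonian systems near rest}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks which two-port port-Hamiltonian systems obey a Carnot-type efficiency bound. We answer the question near a nondegenerate energy minimum for lossless analytic systems whose linearization is controllable and involves the injection port, and whose free motion is nonwandering. The last condition is automatic for a constant interconnection matrix. No block structure is assumed, and both ports may be underactuated. Exactly one of two alternatives occurs. Either the system has an analytic entropy and temperature and obeys the Carnot bound near the minimum, or arbitrarily small cycles convert energy with efficiency exactly one. For constant interconnection and input matrices, any bound below one forces a scalar storage coordinate in suitable local coordinates. If the injection port moreover acts on linear storage elements, such a bound forces the extraction output to be locally independent of the injection input.
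\end{abstract}

\end{frontmatter}

\section{Introduction}

A heat engine must give back part of the heat it receives, whereas an ideal transformer can pass on all of its input. Both are lossless two-ports, so the energy balance does not explain the difference. Port-Hamiltonian (pH) systems describe both devices in one language. This makes it possible to ask which feature of a model is responsible for a Carnot-type limit.

The question was raised by \cite{Schaft2021a} and \cite{Schaft2021,Schaft2022}. They showed that a block-diagonal interconnection with a fully actuated injection side prevents conversion at constant injection output, and they built Carnot-like cycles for such systems. \cite{Pan2026} introduced a generalized thermal efficiency and proved a Carnot bound for it. Their bound holds for block-diagonal systems whose Hamiltonian depends on the injection-side state through a single scalar with nonnegative conjugate variable. They note that the proof does not carry over to multi-dimensional storage. These conditions are sufficient, and they leave open whether quite different systems can obey a similar bound.

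In thermodynamics, the converse direction is classical. Kelvin's principle implies the inaccessibility principle of \cite{Caratheodory1909}, see \cite{Landsberg1964}, and the latter yields an integrating factor for the heat form. This argument needs a nonvanishing heat form and the freedom to follow every path in its kernel. \cite{Lieb1999} instead rely on composing and scaling systems. \cite{Feinberg2023} treat non-equilibrium processes by the Hahn--Banach theorem. From a closed-cone version of Kelvin's principle, they obtain continuous functions satisfying the Clausius--Duhem inequality. Dissipativity theory likewise produces an inequality, for a storage function that may be nonsmooth \citep{Willems1972}.

These results do not reveal the structure of a pH model. A circuit or mechanism has drift and may have many more states than inputs. Its port power is in general not a one-form on the state space, and its outputs vanish at rest. Nevertheless, we recover the Clausius \emph{equality}, with \emph{analytic} functions, on a full neighborhood of the rest state.

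We consider lossless analytic systems at a nondegenerate energy minimum, with nonwandering free motion and a controllable linearization that involves the injection port. For this class we obtain three results.
i) If the efficiency is bounded away from one on some neighborhood, then the system has an analytic entropy and temperature near rest. Otherwise, every neighborhood contains a cycle of efficiency one, and weak dissipation lowers this efficiency only slightly.
ii) For constant interconnection and input matrices, a bound below one forces a scalar storage coordinate in suitable local coordinates. For a class of block-diagonal systems, it forces the assumption of \cite{Pan2026} near rest in the given coordinates.
iii) If, in addition, the injection port acts on linear storage elements, then any influence of its input on the other output already permits efficiency one.

The proof borrows three ideas. Recurrence is used to reverse the drift, as in \cite{Lobry1974} and \cite{Bonnard1981}. Blow-up and a holonomy involution are used as in the proof of the Poincar\'e--Lyapunov center theorem by \cite{Moussu1982}. A band-limited signal with a dominant top frequency is determined by its zero crossings, cf.\ \cite{BarDavid1974}. The new step is to let the zero crossings of the injection output supply the directions that the actuators lack. This determines an entropy near the fastest mode, and an algebraic argument extends it across the rest state.

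Section~\ref{sec:problem} fixes the setting, and Section~\ref{sec:reach} studies the states that can be reached without returning energy. Section~\ref{sec:converse} proves the converse theorem. Section~\ref{sec:scalar} derives its structural consequences. Examples and conclusions follow in Sections~\ref{sec:examples} and~\ref{sec:conclusion}.

\section{Problem statement}\label{sec:problem}

Let $x\in\R^n$ and $u_i,y_i\in\R^{m_i}$ be related by
\begin{subequations}\label{eq:PH}
\begin{align}
\dot x&=f(x)+B_1(x)u_1+B_2(x)u_2,\quad f\doteq JH_x,\\
y_i&=B_i^\top(x)H_x(x),\qquad i=1,2,
\end{align}
\end{subequations}
with $J(x)=-J^\top(x)$ and $B\doteq[B_1\ B_2]$. Energy is injected at Port~1 and extracted at Port~2. We write $F_x$ or $\nabla F$ for a gradient, and $L_ZF=F_x\cdot Z$ for the derivative along a vector field $Z$.

\begin{assumption}[Conservative system near rest]\label{ass:main}
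~
\begin{itemize}
\item[i)] $J$, $B$, and $H$ are real analytic near $0$, with $H(0)=0$, $H_x(0)=0$, and $H_{xx}(0)\succ0$.
\item[ii)] With $A\doteq J(0)H_{xx}(0)$, the pair $(A,B(0))$ is controllable, and $B_1(0)\neq0$.
\item[iii)] Every state near $0$ is nonwandering for $f$, i.e., each of its neighborhoods meets its own image under the flow at arbitrarily large times. \End
\end{itemize}
\end{assumption}

By Poincar\'e's recurrence theorem, iii) holds if $f$ preserves a smooth positive density. In particular, it holds for constant $J$. After a linear change of coordinates we have $H_{xx}(0)=I$, so that $A$ is skew-symmetric.

The constraint sets $\X$ and $\U$ are neighborhoods of the origin. A \emph{cycle} is a trajectory with $x(t)\in\X$, $u(t)\in\U$, and $x(T)=x(0)$. Let
\[
E_{1,\pm}\doteq\int_0^T[\pm u_1^\top y_1]_+\,\dd t,\qquad
E_2\doteq-\int_0^Tu_2^\top y_2\,\dd t,
\]
where $[a]_+=\max\{a,0\}$. On a cycle, the energy balance gives $E_2=E_{1,+}-E_{1,-}$. The generalized thermal efficiency of \cite{Pan2026} is $\eta_+=E_2/E_{1,+}$. We study
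\[
\eta^\star(\X,\U)\doteq\sup\{\eta_+\mid\text{cycles with }E_2>0\},
\]
with $\sup\emptyset=0$. Thus the period is free, and the extracted power may be any positive number. A cycle is \emph{perfect} if $E_{1,-}=0<E_{1,+}$, i.e., if $\eta_+=1$.

An \emph{entropy pair} consists of analytic functions $S$ and $\Theta>0$ near $0$ such that
\begin{equation}\label{eq:pair}
L_fS=0,\qquad B_2^\top S_x=0,\qquad \Theta B_1^\top S_x=y_1.
\end{equation}
Equivalently, the Clausius equality $\Theta\dot S=u_1^\top y_1$ holds along all trajectories. The following consequence is classical.

\begin{proposition}[Carnot bound]\label{pro:carnot}
If an entropy pair exists on $\X$ and $0<\underline\Theta\le\Theta\le\overline\Theta$ there, then
$\eta^\star(\X,\U)\le1-\underline\Theta/\overline\Theta$.
\end{proposition}
\begin{pf}
On a cycle, $\int_0^T u_1^\top y_1/\Theta\,\dd t=0$. Hence $E_{1,+}/\overline\Theta\le E_{1,-}/\underline\Theta$, and $\eta_+=1-E_{1,-}/E_{1,+}$ gives the claim. \End
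\end{pf}

Our aim is to show that, under Assumption~\ref{ass:main}, nothing else can keep $\eta^\star$ below one.

\section{Reachability without reverse power flow}\label{sec:reach}

Let $\X_h$ be the component of $\{H<h\}$ containing $0$. For small $h$, these sets form a neighborhood basis and are invariant under every vector field that preserves $H$. We take $h$ so small that $f$ and the columns of $B$ have full Lie rank on $\X_h$, which is possible by controllability of $(A,B(0))$.

Call a trajectory \emph{one-way} if its input is piecewise constant and, on each closed piece, either $u_1=0$ or $u_1^\top y_1>0$ throughout. This property persists under small changes of the initial state, the durations, and the vector fields. A one-way cycle with $E_{1,+}>0$ is perfect. We call it \emph{regular} if the derivative of its endpoint with respect to the durations has rank $n$. This section draws consequences from the following weak form of Kelvin's principle.

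\begin{itemize}
\item[(K)] For some small $h>0$ and some ball $\U$ centered at $0$, there is no regular perfect cycle in $\X_h\times\U$.
\end{itemize}

For $x\in\X_h$ with $y_1(x)\ne0$, let $K(x)$ be the closure in $\X_h$ of the set reached from $x$ by one-way trajectories in $\X_h\times\U$. Such states $x$ are dense because $B_1(0)\neq0$. A vector $\nu$ is a \emph{proximal normal} to $K$ at $z\in K$ if, for some $C$, we have $\nu\cdot(w-z)\le C|w-z|^2$ for all $w\in K$ near $z$. Let $\Lambda\subset\X_h\times\R^n$ be the closure of the set of pairs $(z,\lambda)$ such that $-\lambda$ is a proximal normal to some $K(x)$ at $z$. Its fibers $\Lambda(z)$ are cones. Their elements are the candidates for $S_x(z)$.

\begin{lemma}[Multipliers]\label{lem:mult}
Let Assumption~\ref{ass:main} and (K) hold.
\begin{itemize}
\item[i)] If $y_1(x)\ne0$, then $x$ is not interior to $K(x)$.
\item[ii)] Every $\Lambda(z)$ contains a nonzero vector. All $\lambda\in\Lambda(z)$ satisfy $\lambda\cdot f(z)=0$ and $B_2^\top(z)\lambda=0$. If $y_1(z)\ne0$, they also satisfy $B_1^\top(z)\lambda\in\R_{\ge0}\,y_1(z)$.
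\item[iii)] Let $Z$ be a smooth vector field on an open subset of $\X_h$. If $\lambda\cdot Z\ge0$ on $\Lambda$, then trajectories of $Z$ do not leave any $K(x)$. If $\lambda\cdot Z=0$ on $\Lambda$, then the local flow $\Phi^t$ of $Z$ satisfies
\begin{equation}\label{eq:transport}
\Lambda(\Phi^t(z))=D\Phi^t(z)^{-\top}\Lambda(z).
\end{equation}
\end{itemize}
\end{lemma}
\begin{pf}
Let $y_1(x)\neq0$. The inputs with $u_1^\top y_1(x)>0$ fill an open subset of $\U$. Finitely many of the corresponding fields $f+Bu$ therefore have full Lie rank, and their trajectories near $x$ are one-way. For a family of full Lie rank, some concatenation of $n$ arbitrarily short arcs from $x$ has an endpoint whose derivative with respect to the durations is invertible \citep{Krener1974}. We use this in both time directions.

Backward in time, it gives open sets of states, arbitrarily close to $x$, that are steered to $x$ with positive injected power and with rank $n$. If $x$ were interior to $K(x)$, one of these states would be reachable from $x$. This would close a regular perfect cycle, which proves i).

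Forward in time, it shows that $x$ lies in the closure of the interior $O$ of its reachable set. One-way inputs remain one-way for nearby initial states and act by local diffeomorphisms. Hence $K(x)=\overline O$. Let $\Phi^t$ be the flow of $f$ and $t>0$, so that $\Phi^t(O)\subset O$. The open set $O\setminus\overline{\Phi^t(O)}$ is disjoint from its images at all times $s\ge t$. By Assumption~\ref{ass:main}~iii) it is empty. Thus $\Phi^t(K(x))=K(x)$, and $K(x)$ is invariant under both $f$ and $-f$.

Now let $-\lambda$ be a proximal normal to $K(x)$ at $z$. Invariance under $\pm f$ gives $\lambda\cdot f=0$. Invariance under short one-way arcs then gives $\lambda\cdot Bu\ge0$ whenever $u_1=0$ or $u_1^\top y_1(z)>0$. These are the relations in ii), and they pass to the closure. By i), points outside $K(x)$ accumulate at $x$. Their nearest points in $K(x)$ carry unit proximal normals, so $\Lambda(x)$ contains a unit vector. By density, the same is true of every fiber.

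Finally, a closed set is forward invariant under a locally Lipschitz field $Z$ if $\nu\cdot Z\le0$ for all its proximal normals \citep{Bony1969,Brezis1970}. This is the first part of iii). Apply it to $\pm Z$ to obtain~\eqref{eq:transport}, noting that proximal normals transform as covectors under smooth diffeomorphisms. \End
\end{pf}

Let $V_2$ be the controllable subspace of $(A,B_2(0))$, and put
\[
V_1\doteq V_2^\perp,\qquad k\doteq\dim V_1.
\]
Both subspaces are $A$-invariant. We write $x=x'+x''$ with $x'\in V_1$ and $x''\in V_2$. Among the columns of $\operatorname{ad}_f^jB_2$, $j\ge0$, choose fields $Z_1,\dots,Z_{n-k}$ whose values at $0$ form a basis of $V_2$.

\begin{lemma}[Splitting of the linearization]\label{lem:split}
Let Assumption~\ref{ass:main} and (K) hold. Then $\lambda\cdot Z_j=0$ on $\Lambda$. Moreover, the range of $B_1(0)$ lies in $V_1$, so that $k\ge1$ and $(A|_{V_1},B_1(0))$ is controllable.
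\end{lemma}
\begin{pf}
For the flow $\Phi^t$ of $f$ and $\lambda\in\Lambda(z)$, Lemma~\ref{lem:mult} gives $\lambda^\top D\Phi^t(z)^{-1}B_2(\Phi^t(z))=0$. Repeated differentiation at $t=0$ proves the first claim.

Suppose that $B_1^\top(0)Z_j(0)\ne0$ for some $j$, and let $\lambda\in\Lambda(0)$. Following $Z_j$ for a time $s$ leads to a state with output $sB_1^\top(0)Z_j(0)+O(s^2)$ and multiplier $\lambda+O(s)$. Letting $s\to0$ from both sides in Lemma~\ref{lem:mult}~ii) gives $B_1^\top(0)\lambda=0$. By~\eqref{eq:transport}, $\Lambda(0)$ is invariant under $e^{tA}$. Hence $B^\top(0)e^{tA}\lambda=0$ for all $t$, and controllability gives $\Lambda(0)=\{0\}$, a contradiction. The remaining claims follow from Assumption~\ref{ass:main}~ii). \End
\end{pf}

By Lemma~\ref{lem:gyrator} in the appendix, there are a skew-symmetric $W$ and a vector $v$ such that, with
\[
\hat A\doteq A+B_1(0)WB_1^\top(0),\qquad b_0\doteq B_1(0)v,
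\]
the pair $(\hat A|_{V_1},b_0)$ is controllable and $|b_0|=1$. The matrix $\hat A$ is skew-symmetric and agrees with $A$ on $V_2$. Define
\[
g\doteq f+B_1Wy_1,\qquad b\doteq B_1v,\qquad y\doteq v^\top y_1.
\]
The field $g$ preserves $H$ and has linear part $\hat Ax$, while $y$ has linear part $b_0\cdot x$. Lemma~\ref{lem:mult}~ii) yields
\begin{equation}\label{eq:sign}
\lambda\cdot g=0,\qquad(\lambda\cdot b)\,y\ge0\qquad\text{on }\Lambda.
\end{equation}
Thus each sign change of $y$ along a trajectory of $g$ imposes one linear equation on $\lambda$.

\section{Converse Carnot theorem}\label{sec:converse}

\subsection{Zero crossings near the fastest mode}

In this subsection, let $k\ge2$. The eigenvalues $i\omega_j$ of $\hat A|_{V_1}$ are simple, and we order them as $-\omega=\omega_1<\dots<\omega_k=\omega$. By controllability,
\[
\varphi_x(t)\doteq b_0\cdot e^{t\hat A}x=\sum_{j=1}^k\zeta_j(x)e^{i\omega_jt}
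\]
defines linear coordinates $\zeta_j$ on the complexification of $V_1$. For real $x$ we have $\zeta_{k+1-j}=\bar\zeta_j$. The dot product is extended bilinearly. Let $\Pi\subset V_1$ be the real plane of the frequencies $\pm\omega$. Fix $\delta\in(0,1)$ so small that
\begin{equation}\label{eq:dominant}
2|\zeta_k(x')|>\sum_{1<j<k}|\zeta_j(x')|
\end{equation}
for all $x\in\R^n\setminus\{0\}$ with $\operatorname{dist}(x,\Pi)\le\delta|x|$. An \emph{exponential sum} is a finite complex combination of functions $e^{i\sigma t}$ with real frequencies $\sigma$.

\begin{lemma}[Sampling at zero crossings]\label{lem:sampling}
Let $x\in V_1$ satisfy~\eqref{eq:dominant}. Then the real zeros of $\varphi_x$ are simple. Every exponential sum with frequencies in $[-\omega,\omega]$ that vanishes at them is a constant multiple of $\varphi_x$. In particular,
\begin{equation}\label{eq:span}
\operatorname{span}\{e^{-t\hat A}b_0\mid\varphi_x(t)=0\}=V_1\cap x^\perp.
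\end{equation}
\end{lemma}
\begin{pf}
The frequencies $\pm\omega$ contribute a vector of length $2|\zeta_k|$ to $(\varphi_x,\dot\varphi_x/\omega)\in\R^2$. By~\eqref{eq:dominant}, the others contribute a shorter one, so the zeros are simple. Likewise, $\varphi_x$ changes sign between consecutive extrema of its top harmonic. It thus has at least $\omega T/\pi-O(1)$ zeros in $[0,T]$.

A nonzero exponential sum with frequencies in an interval of length $\ell$ has at most $\ell T/(2\pi)+O(1)$ zeros in $[0,T]$; see \cite{Langer1931}. Subtract a multiple of $\varphi_x$ from the given sum to remove the frequency $\omega$. The difference has $\ell<2\omega$ and therefore vanishes. For~\eqref{eq:span}, apply this to $\varphi_w$, where $w\in V_1$ is orthogonal to the left-hand side. \End
\end{pf}

The next lemma allows us to pass from a thin cone around $\Pi$ to a full neighborhood of the origin. Let
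\[
\mathcal C\doteq\{x\in V_1\mid\operatorname{dist}(x,\Pi)<\delta|x|\}.
\]

\begin{lemma}[Polynomial solutions]\label{lem:poly}
Let $F:\mathcal C\to\R$ be analytic and positively homogeneous of degree $d\in\mathbb N$. Suppose that $F_x\cdot\hat Ax$ agrees with a polynomial on $\mathcal C$, and that $F_x\cdot b_0$ agrees with a polynomial on $\mathcal C\cap b_0^\perp$. Then $F-\kappa|x|^d$ is a homogeneous polynomial of degree $d$ for some $\kappa\in\R$.
\end{lemma}
\begin{pf}
Let $\mathcal P_d$ be the space of homogeneous polynomials of degree $d$. The operator $L\doteq L_{\hat Ax}$ is semisimple on $\mathcal P_d$, so $LF=LP_1+P_2$ with $P_1,P_2\in\mathcal P_d$ and $LP_2=0$. Along an orbit of $e^{t\hat A}$, the function $F-P_1$ has the constant derivative $P_2$. It is also bounded, since orbits are relatively compact in $\mathcal C$. Hence $P_2=0$, and we may assume $LF=0$. For $k=2$, this finishes the proof. Let $k\ge3$.

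\emph{Division.} Let the polynomial $P$ agree with $F_x\cdot b_0$ on $\mathcal C\cap b_0^\perp$. Since $\nabla F(e^{t\hat A}x)=e^{t\hat A}\nabla F(x)$, we have
\begin{equation}\label{eq:interp}
\varphi_{\nabla F(x)}(t)=P(e^{t\hat A}x)\quad\text{whenever }\varphi_x(t)=0.
\end{equation}
Divide the right-hand side by $\varphi_x$, using the term $\zeta_1e^{-i\omega t}$ to remove all frequencies below $-\omega$ and then $\zeta_ke^{i\omega t}$ to remove all frequencies $\ge\omega$. Each removal replaces a frequency by finitely many that are shifted inward by at least $\omega_k-\omega_{k-1}$ and at most $2\omega$. The process therefore terminates with
\begin{equation}\label{eq:division}
P(e^{t\hat A}x)=Q_x(t)\varphi_x(t)+\psi_x(t).
\end{equation}
Here $\psi_x$ has frequencies in $[-\omega,\omega)$, and the coefficients of $Q_x$ and $\psi_x$ lie in the ring $\mathbb C[\zeta_1,\dots,\zeta_k,\zeta_1^{-1},\zeta_k^{-1}]$. By~\eqref{eq:interp} and Lemma~\ref{lem:sampling}, $\varphi_{\nabla F(x)}-\psi_x=\mu(x)\varphi_x$ on $\mathcal C$. Consequently, $\psi_x=\varphi_{G(x)}$ for a vector $G$ over the same ring, with
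\begin{equation}\label{eq:grad}
\nabla F=G+\mu x,\qquad\zeta_k(G)=0.
\end{equation}
The function $\mu=\zeta_k(\nabla F)/\zeta_k(x)$ is smooth. Taking the exterior derivative gives
\begin{equation}\label{eq:closed}
\dd(G\cdot\dd x)\wedge(x\cdot\dd x)=0.
\end{equation}
This rational identity also holds for complex $x$.

\emph{Removal of poles.} Suppose that the largest pole order of $G$ and $Q$ along $\zeta_1=0$ is $m\ge1$. Let $G^0$ and $Q^0$ be the values of $\zeta_1^mG$ and $\zeta_1^mQ$ at a point $x$ with $\zeta_1=0$ and $\zeta_2\cdots\zeta_k\ne0$. We can choose $x$ so that they are not both zero. By~\eqref{eq:division} and~\eqref{eq:closed},
\[
Q^0\varphi_x+\varphi_{G^0}=0,\quad
\dd\zeta_1\wedge(G^0\cdot\dd x)\wedge(x\cdot\dd x)=0.
\]
Let $e_k$ be the eigenvector with $\varphi_{e_k}=e^{i\omega t}$. By skew-symmetry, $e_k\cdot\dd x$ is a nonzero multiple of $\dd\zeta_1$. Since $k\geq3$, the vectors $e_k$ and $x$ are independent. Hence $G^0=a_1e_k+a_2x$, and
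\[
(Q^0+a_2)\varphi_x=-a_1e^{i\omega t}.
\]
The sum $\varphi_x$ has at least two terms. So does its product with any nonzero exponential sum, because the extreme frequencies add. Thus $a_1=0$ and $Q^0=-a_2$. Now $\zeta_k(G^0)=0$ gives $a_2=0$, a contradiction.

\emph{Integration.} In orthonormal coordinates on $V_1$, \eqref{eq:grad} gives $x_i\partial_jF-x_j\partial_iF=x_iG_j-x_jG_i$. These Laurent polynomials contain no negative power of $\zeta_1$. They are real, so by conjugation they contain none of $\zeta_k$ either, and they belong to $\mathcal P_d$. Thus the Lie algebra $\mathfrak{so}(k)$ maps $\mathcal P_d+\R F$ into $\mathcal P_d$. It is semisimple for $k\ge3$, so its finite-dimensional representations are completely reducible. Hence it annihilates $F-P_3$ for some $P_3\in\mathcal P_d$. Since $\mathcal C$ is connected, $F-P_3=\kappa|x|^d$. \End
\end{pf}

\subsection{Existence of entropy}

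\begin{theorem}[Converse Carnot theorem]\label{thm:main}
Under Assumption~\ref{ass:main}, the following are equivalent:
\begin{itemize}
\item[a)] $\eta^\star(\X,\U)<1$ for some neighborhoods $\X$ and $\U$;
\item[b)] condition (K) holds;
\item[c)] system~\eqref{eq:PH} has an entropy pair near $0$.
\end{itemize}
In this case, the pair can be chosen with
\begin{equation}\label{eq:jet}
S=\tfrac12|x'|^2+O(|x|^3),\qquad\Theta(0)=1.
\end{equation}
\end{theorem}
\begin{pf}
Proposition~\ref{pro:carnot} gives c)$\Rightarrow$a), and a)$\Rightarrow$b) is immediate. Assume b). After an analytic change of coordinates tangent to the identity, we have $y=b_0\cdot x$ exactly.

\emph{Step 1: Two reductions.} It suffices to find an analytic function $S=\frac12|x'|^2+O(|x|^3)$ on a ball around $0$ such that
\begin{subequations}\label{eq:goal}
\begin{align}
&S_x(x)\in\Lambda(x)\ \text{ on a nonempty open set},\label{eq:goal1}\\
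&L_bS=0\ \text{ on }b_0^\perp.\label{eq:goal2}
\end{align}
\end{subequations}
Indeed, by~\eqref{eq:goal1}, Lemma~\ref{lem:mult}~ii), and analyticity, the identities $L_fS=0$, $B_2^\top S_x=0$, and $(B_1^\top S_x)\wedge y_1=0$ hold on the ball. By~\eqref{eq:goal2}, $L_bS=\beta y$ with $\beta$ analytic and $\beta(0)=1$. Hence $B_1^\top S_x=\beta y_1$, and we set $\Theta=1/\beta$.

Next, suppose that $\Lambda(x)\subset\R a(x)$ on an open set, where $a$ is smooth and nonvanishing. Then the distribution $a^\perp$ is integrable. Otherwise it would be bracket generating near some $x$ with $y_1(x)\ne0$. Chow's theorem and Lemma~\ref{lem:mult}~iii) would then make $x$ interior to $K(x)$.

\emph{Step 2: The case $k=1$.} The fields $Z_1,\dots,Z_{n-1}$ span an analytic distribution that annihilates $\Lambda$. By Step~1, it has an analytic first integral $c=b_0\cdot x+O(|x|^2)$. Since $L_bc>0$ near $0$, \eqref{eq:sign} gives $\Lambda=\R_{\ge0}c_x$ where $y>0$ and $\Lambda=\R_{\le0}c_x$ where $y<0$. The flows of the $Z_j$ transport both $\Lambda$ and $c_x$. Hence $y$ does not take both signs on a local level set of $c$. At each zero of $y$, the gradients of $y$ and $c$ are therefore parallel, so $c=0$ on $b_0^\perp$. The function $S=c^2/2$ satisfies~\eqref{eq:goal}. From now on, let $k\ge2$.

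\emph{Step 3: Multipliers near the fastest mode.} Write $x=r\theta$, where $r$ may have either sign and
\[
\theta\in N\doteq\{\theta\in\R^n\mid|\theta|=1,\ \operatorname{dist}(\theta,\Pi)<\delta\}.
\]
Let $\Phi^t$ be the flow of $g$. The map $\Phi^t(r\theta)/r$ is analytic in $(t,r,\theta)$ and equals $e^{t\hat A}\theta$ at $r=0$. Fix $\theta_0\in\overline N$, and choose $k-1$ zeros of $\varphi_{\theta_0'}$ that give a basis in~\eqref{eq:span}. Being simple, they continue to analytic simple zeros $t_i(r,\theta)$ of $b_0\cdot\Phi^t(r\theta)/r$ near $(0,\theta_0)$.

Let $r\neq0$. By~\eqref{eq:transport}, \eqref{eq:sign}, and Lemma~\ref{lem:split}, $\Lambda(r\theta)$ is orthogonal to the $n-1$ vectors
\[
D\Phi^{t_i}(r\theta)^{-1}b(\Phi^{t_i}(r\theta)),\qquad Z_j(r\theta).
\]
These are analytic in $(r,\theta)$ and form a basis of $(\theta')^\perp$ at $r=0$. Hence $\Lambda(r\theta)\subset\R a(r,\theta)$ for an analytic $a$ with
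\[
a(r,\theta)\cdot\theta=1,\qquad a(0,\theta)=\theta'/|\theta'|^2.
\]
Since $\Lambda(r\theta)\ne\{0\}$, the local definitions agree. By compactness, $a$ is defined on $(-r_0,r_0)\times N$ for some $r_0>0$. By uniqueness, $a(-r,-\theta)=-a(r,\theta)$.

Applying~\eqref{eq:sign} at a time with $\varphi_{\theta'}(t)>0$ shows that $\Lambda(r\theta)=\R_{\ge0}\,a(r,\theta)$ for $0<r<r_0$, after decreasing $r_0$. If $b_0\cdot\theta=0$, then $t=0$ is itself a simple zero for small $r$, and so
\begin{equation}\label{eq:ab}
a(r,\theta)\cdot b(r\theta)=0\qquad\text{if }b_0\cdot\theta=0.
\end{equation}

\emph{Step 4: A first integral on the cone.} Consider the analytic one-form
\[
\alpha\doteq a\cdot\dd x=\dd r+r\,a\cdot\dd\theta.
\]
It is integrable for $r>0$ by Step~1, and hence everywhere. Its foliation is transverse to the $r$-lines, has the leaf $\{r=0\}$, and is invariant under $(r,\theta)\mapsto(-r,-\theta)$.

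The fundamental group of $N$ is generated by the unit circle of $\Pi$. Choose $\theta_*$ on this circle with $b_0\cdot\theta_*\ne0$. Following the leaves over a half circle from $\theta_*$ to $-\theta_*$ defines an analytic map $r\mapsto\chi(r)$. To first order in $r$, the leaves are the level sets of $r|\theta'|$, so $\chi(r)=r+O(r^2)$. By symmetry, the other half circle gives $r\mapsto-\chi(-r)$. We claim that the return map is the identity, i.e.,
\begin{equation}\label{eq:involution}
-\chi(-\chi(r))=r.
\end{equation}
Otherwise, for some small $r>0$, one of the two directions of travel leads within a leaf from $r\theta_*$ to $\tilde r\theta_*$ with $0<\tilde r<r$. By Lemma~\ref{lem:mult}~iii), neither motion within leaves nor outward radial motion leaves $K(r\theta_*)$. This set thus contains a radial segment around $r\theta_*$ and the local leaves through it. This contradicts Lemma~\ref{lem:mult}~i).

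The holonomy is therefore trivial, and the foliation has an analytic first integral $\rho$ near $\{0\}\times N$ with $\rho(r,\theta_*)=r$. It satisfies $\rho=r|\theta'|+O(r^2)$. Put
\begin{equation}\label{eq:series}
S\doteq\tfrac12\rho\,\chi(\rho)=\sum_{d\ge2}r^dS_d(\theta),\qquad S_2=\tfrac12|\theta'|^2.
\end{equation}
By~\eqref{eq:involution}, $\rho(r,-\theta_*)=-\chi(-r)$. Hence $S(r,-\theta_*)=S(-r,\theta_*)$, i.e.,
\begin{equation}\label{eq:parity}
S_d(-\theta_*)=(-1)^dS_d(\theta_*).
\end{equation}
For small $r>0$, the gradient $S_x$ is a positive multiple of $a$ and thus lies in $\Lambda(x)$.

\emph{Step 5: Each $S_d$ is a polynomial.} Extend $S_d$ homogeneously, with degree $d$, to the cone over $N$. We have $L_gS=0$ and $B_2^\top S_x=0$, and~\eqref{eq:ab} gives $L_bS=0$ on $b_0^\perp$. Suppose that $S_2,\dots,S_{d-1}$ are polynomials. Comparing powers of $r$ shows that $\nabla S_d\cdot\hat Ax$ and $B_2^\top(0)\nabla S_d$ are polynomials, and that $\nabla S_d\cdot b_0$ agrees with a polynomial on $b_0^\perp$.

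For constant $w$, the commutator of $\partial_w$ and $L_{\hat Ax}$ is $\partial_{\hat Aw}$. Hence $\partial_wS_d$ is a polynomial for all $w\in V_2$. Integrating along the segment from $x'$ to $x$, which lies in the cone, shows that $S_d(x)-S_d(x')$ is a polynomial. Lemma~\ref{lem:poly} applies to $S_d|_{\mathcal C}$. Therefore $S_d-\kappa|x'|^d$ is a homogeneous polynomial of degree $d$. If $d$ is even, so is $S_d$. If $d$ is odd, \eqref{eq:parity} gives $\kappa=0$.

\emph{Step 6: Convergence.} The function~\eqref{eq:series} is analytic at $(0,\theta_*)$. By Cauchy's estimate and homogeneity, there are $C,\varepsilon>0$ such that $|S_d|\le C^d$ for all $d$ on the complex ball of radius $\varepsilon$ around $\theta_*$. For $|x|\le1$, the value $S_d(x)$ is the coefficient of $s^d$ in $S_d(\theta_*+sx)$. A second Cauchy estimate gives $|S_d(x)|\le(C/\varepsilon)^d$.

Thus $\sum_dS_d(x)$ is analytic on a ball around $0$. It agrees with~\eqref{eq:series} for small $r>0$ and $\theta$ near $\theta_*$, which gives~\eqref{eq:goal1}. Each homogeneous part of $L_bS$ vanishes on a nonempty open subset of $b_0^\perp$, which gives~\eqref{eq:goal2}. \End
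\end{pf}

\begin{corollary}[Zero--one law and weak dissipation]\label{cor:01}
Under Assumption~\ref{ass:main}, exactly one of the following holds.
\begin{itemize}
\item[i)] An entropy pair exists, and $\eta^\star(\X_h,\U)=O(\sqrt h)$ as $h\to0$, uniformly in $\U$.
\item[ii)] All neighborhoods $\X,\U$ admit a perfect cycle with piecewise constant input, so that $\eta^\star(\X,\U)=1$.
\end{itemize}
In case ii), fix $\X$, $\U$, and a continuously differentiable $R(x)\succeq0$. Then there are $p,C>0$ such that, for all small $\varepsilon\geq0$, the system with $J-\varepsilon R$ in place of $J$ has a cycle with $E_2\ge pT$ and $\eta_+\ge1-C\varepsilon$.
\end{corollary}
\begin{pf}
The alternative follows from Theorem~\ref{thm:main} and Proposition~\ref{pro:carnot}, since $|x|=O(\sqrt h)$ on $\X_h$. In case ii), condition (K) fails, so some $\X_h\subset\X$ contains a regular perfect cycle with inputs in $\U$. By the implicit function theorem, changing its durations by $O(\varepsilon)$ closes it for the dissipative system. The new cycle is still one-way. Hence $E_{1,+}-E_2=\varepsilon\int_0^T H_x^\top RH_x\,\dd t$, while $E_{1,+}$ and $T$ stay close to their positive values at $\varepsilon=0$. \End
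\end{pf}

The Carnot bound of \citet[Theorem~3]{Pan2026} depends neither on the dissipation nor on the required power $p$. By Corollary~\ref{cor:01}, any bound below one with these two properties implies an entropy pair for the lossless part, provided that this part satisfies Assumption~\ref{ass:main}.

\begin{remark}[A linear test]
Equations~\eqref{eq:pair} are linear in $(S,1/\Theta)$. With $\Theta(0)=1$, each Taylor truncation is a finite linear system. If one truncation is inconsistent, then perfect cycles exist, however high the order of the obstruction. \End
\end{remark}

\begin{remark}[Scope of the theorem]
Assumption~\ref{ass:main}~iii) cannot be dropped. The lossless system
\[
\dot x_1=x_1x_2^2+u_1,\qquad\dot x_2=-x_1^2x_2+u_2,
\]
with $H=|x|^2/2$, satisfies i) and ii). All cycles have $E_2=-\int_0^T x_1^2x_2^2\,\dd t\le0$, but~\eqref{eq:pair} has no solution. Note also that the entropy in Theorem~\ref{thm:main} is local, and that models without an energy minimum, such as the ideal gas, are not covered. \End
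\end{remark}

\section{Necessity of a scalar storage coordinate}\label{sec:scalar}

We now take $J$ and $B$ constant. This includes networks of nonlinear storage elements with a fixed interconnection, and mechanical systems actuated along generalized coordinates. If $k=1$, the injection-side state $x'$ is a scalar already. For $k\ge2$, we show that only one function of the injection-side state enters the Hamiltonian.

\begin{theorem}[Scalar storage coordinate]\label{thm:scalar}
Let Assumption~\ref{ass:main} hold with constant $J$ and $B$. Suppose that $\eta^\star(\X,\U)<1$ for some $\X,\U$ and that $k\ge2$. Then there are analytic coordinates $(\xi,z)\in\R^k\times\R^{n-k}$ near $0$ such that, with $c\doteq|\xi|^2/2$,
\begin{subequations}\label{eq:normal}
\begin{align}
H&=\widetilde H(c,z),\qquad\Theta\dot c=u_1^\top y_1,\\
\dot z&=\widetilde J(c,z)\widetilde H_z+\widetilde B(c,z)u_2+\tau(\xi,z)\dot c,\\
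y_2&=\widetilde B^\top(c,z)\widetilde H_z.
\end{align}
\end{subequations}
All functions are analytic, $\widetilde J=-\widetilde J^\top$, and $\Theta>0$.
\end{theorem}
\begin{pf}
Take an entropy pair satisfying~\eqref{eq:jet}, and let $s\doteq B_1^\top S_x=y_1/\Theta$. Since $J$ is constant, $\{F,G\}\doteq F_x^\top JG_x$ is a Poisson bracket, and constant vector fields are derivations of it. Let $\Q$ be the set of analytic germs $F$ at $0$ with
\[
\{F,S\}=0,\qquad B_1^\top F_x=\tau_Fs
\]
for some analytic scalar $\tau_F$.

\emph{Closure properties.} The set $\Q$ contains $H$ and $S$, as well as all analytic functions of finitely many of its elements. It is closed under differentiation along the columns of $B_2$, because these annihilate $S$ and $s$. It is also closed under the bracket. To see this, let $F,G\in\Q$. The Jacobi identity gives $\{\{F,G\},S\}=0$. Let $\partial_j$ be the derivative along the $j$th column of $B_1$. From $\partial_j\{F,S\}=0$ we get
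\[
\{F,s_j\}=\tau_F\{S,s_j\}+s_j\{S,\tau_F\},
\]
and similarly for $G$. Therefore
\begin{multline*}
\partial_j\{F,G\}=s_j\big(\{\tau_F,G\}+\{F,\tau_G\}\\
-\tau_F\{S,\tau_G\}+\tau_G\{S,\tau_F\}\big),
\end{multline*}
as required. In particular, the components of all $L_f^jy_2$ lie in $\Q$. Their linear parts are $B_2^\top A^jx$. Suitable linear combinations give $z=x''+O(|x|^2)$ with components in $\Q$.

\emph{Leading terms.} For $d\geq1$, let $\Q_d$ consist of the degree-$d$ parts of the elements of $\Q$ of order at least $d$. Each $P\in\Q_d$ satisfies $B_1^\top P_x=\gamma B_1^\top x$ for a scalar polynomial $\gamma$. This has two consequences: $P_x\cdot b_0=0$ on $b_0^\perp$, and $P_x\cdot\hat Ax=P_x\cdot Ax$. Since $\Q$ is closed under $\{\cdot,H\}$, the finite-dimensional space $\Q_d$ is invariant under $L_{\hat Ax}$, and thus under composition with $e^{t\hat A}$. It follows that
\[
P_x(x)\cdot e^{-t\hat A}b_0=0\quad\text{whenever }\varphi_{x'}(t)=0.
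\]
By~\eqref{eq:span}, $\nabla_{x'}P$ is parallel to $x'$ on an open set, and hence everywhere. So $P$ is a polynomial in $|x'|^2/2$ and $x''$. Subtracting the same polynomial in $(S,z)$ from an element of $\Q$ with leading term $P$ raises its order. By induction, every element of $\Q$ is a formal power series in $(S,z)$.

\emph{Coordinates.} The analytic Morse lemma with parameters gives coordinates $(\xi,z)$ with $S=|\xi|^2/2+\sigma(z)$. The flows of $Z_1,\dots,Z_{n-k}$ preserve $S$. Starting from $0$, they sweep out an $(n-k)$-dimensional manifold of critical points at which $S=0$. This manifold lies in $\{\xi=0\}$ and is open in it, so $\sigma=0$ and $c=S$.

For $F\in\Q$, the formal series in $(c,z)$ converges, as one sees by restricting $F$ to $\xi=(t,0,\dots,0)$. We apply this to $H$, to $\widetilde J_{ij}\doteq\{z_i,z_j\}$, and to the entries of $\widetilde B\doteq(Dz)B_2$. With $\tau_i\doteq\tau_{z_i}$, the chain rule gives~\eqref{eq:normal}. \End
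\end{pf}

In~\eqref{eq:normal}, the input $u_1$ enters the equations for $(c,z)$ only through the power $u_1^\top y_1$. In this sense, a Carnot bound forces Port~1 to act like a heat port. The normal form allows for the term $\tau\dot c$, which is absent in the block-diagonal class
\begin{equation}\label{eq:block}
\dot x_i=J_iH_{x_i}+G_iu_i,\qquad y_i=G_i^\top H_{x_i},\qquad i=1,2.
\end{equation}
We call Port~2 of~\eqref{eq:block} \emph{fully actuated} in either of two cases. In the first, $G_2$ has full row rank. In the second, $x_2=(q,\pi)$ are canonical coordinates, $u_2$ is the vector of forces on all of $q$, and $H=H_0(x_1,q)+\frac12\pi^\top M(q)^{-1}\pi$. For such systems, the scalar storage condition of \citet[Assumption~4]{Pan2026} is locally necessary, even if Port~1 has a single input.

\begin{corollary}[Block-diagonal systems]\label{cor:block}
Let~\eqref{eq:block} have constant $J_i,G_i$ and satisfy Assumption~\ref{ass:main}. Suppose that $\dim x_1\ge2$, that $(J_1H_{x_1x_1}(0),G_1)$ is controllable, and that Port~2 is fully actuated. Then $\eta^\star(\X,\U)<1$ for some $\X,\U$ if and only if, near $0$,
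\[
H(x_1,x_2)=\widetilde H(c(x_1),x_2)
\]
with analytic $c$ and $\widetilde H$ such that $\widetilde H_c>0$.
\end{corollary}
\begin{pf}
If $H$ has this form, then $(c,\widetilde H_c)$ is an entropy pair. Conversely, take $S$ from Theorem~\ref{thm:main}. If $G_2$ has full row rank, then $S_{x_2}=0$. In the mechanical case, $S_\pi=0$, and the part of $L_fS=0$ that is linear in $\pi$ gives $S_q=0$. So $S=S(x_1)$, and the components of $x_2$ lie in $\Q$ with $\tau=0$.

The subspace $\{x_2=0\}$ contains $V_1$. Indeed, $\Q_1$ is invariant under $L_{Ax}$ and annihilates the range of $B_1$, so it annihilates $V_1$. Since $V_1$ is invariant under the linearization and contains the range of $B_1$, the controllability hypothesis gives $V_1=\{x_2=0\}$. We may thus take $z=x_2$, up to a linear change, in the proof of Theorem~\ref{thm:scalar}. Finally, \eqref{eq:pair} gives $\widetilde H_c=\Theta$. \End
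\end{pf}

We say that Port~1 \emph{acts on linear storage} if $B_1^\top H_{xx}B_1$ is constant. Examples are forces on constant masses and voltage sources in series with linear inductors. The rest of the system may be nonlinear.

\begin{corollary}[Linear storage at Port 1]\label{cor:linear}
Let Assumption~\ref{ass:main} hold with constant $J$ and $B$, and let Port~1 act on linear storage. Then $y_2$ is independent of $u_1$ along trajectories near $0$, or all neighborhoods $\X,\U$ admit a perfect cycle.
\end{corollary}
\begin{pf}
By Corollary~\ref{cor:01}, we may assume that an entropy pair exists. Let $Z$ be an analytic field with $L_ZS=0$ that commutes with the columns of $B_1$. We claim that $L_Zy_1=0$. Let $e\neq0$ be such a column and $w\doteq\partial_eH$. Then $L_Z(w/\Theta)=\partial_eL_ZS=0$, so $L_Zw=0$ on $\{w=0\}$. Moreover, $\partial_ew$ is a positive constant, so $\partial_eL_Zw=0$. Lines in the direction $e$ cross $\{w=0\}$, and the claim follows.

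Let $\Q^0\doteq\{F\in\Q\mid B_1^\top F_x=0\}$, noting that the closure properties of $\Q$ hold for every $k$. Taking for $Z$ a column of $B_2$ shows that the components of $y_2$ lie in $\Q^0$. For $F\in\Q^0$, take $Z=JF_x$. Then $\partial_e\{F,H\}=\{F,w\}=0$, so $L_fF\in\Q^0$. The set $\Q^0$ is also closed under differentiation along $B_2$. Hence $B_1$ annihilates all iterated derivatives of $y_2$ along $f$ and the columns of $B_2$. For analytic systems, this is the criterion for $y_2$ to be unaffected by $u_1$; see \citet[Section~3.3]{Isidori1995}. \End
\end{pf}

\section{Examples}\label{sec:examples}

\subsection{Electromechanical transducers}

Consider~\eqref{eq:block} with $x_2=(q,\pi)\in\R^2$, a force input $u_2$, and
\[
H=\tfrac12x_1^\top P(q)x_1+\tfrac12q^2+\tfrac12\pi^2.
\]
Let $P(q)\succ0$ be analytic, and let $(J_1P(0),G_1)$ be controllable. Assumption~\ref{ass:main} holds, and the linearization transfers no energy between the ports. A bound below one holds near rest if and only if
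\[
P(q)=\Theta(q)P(0)
\]
for a scalar $\Theta$. Indeed, in that case $S=\frac12x_1^\top P(0)x_1$ is an entropy. Conversely, for $\dim x_1\ge2$, Corollary~\ref{cor:block} requires the quadratic forms $P(q)$ to have the same level sets. We list three instances.

\begin{itemize}
\item[a)] A single coil with inductance $L(q)$ obeys the Carnot bound with temperature $1/L(q)$. Several independently driven coils admit perfect cycles, unless their inductance matrix varies only by a scalar factor.
\item[b)] A series circuit with inductance $L(q)$, capacitance $C(q)$, and one voltage source obeys a Carnot bound exactly when $L/C$ is constant. The entropy is then the action of the oscillator and the temperature is its frequency, as in the relations of \cite{Manley1956}.
\item[c)] Let one input drive two modes with energy $\omega_1(q)I_1+\omega_2(q)I_2$ and $\omega_1(0)\ne\omega_2(0)$. Both actions $I_1,I_2$ are conserved when $u_1=0$. Nevertheless, perfect cycles exist unless $\omega_1/\omega_2$ is constant.
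\end{itemize}

Now exchange the two ports of the single coil, with $L$ nonconstant. The injection port then acts on a constant mass, and Corollary~\ref{cor:linear} yields perfect cycles. The device thus shows the same asymmetry as work and heat.

\subsection{A linear system with multi-dimensional storage}

The Carnot bound of \cite{Pan2026} does not apply to the four-dimensional example in their Section~7.2. Its lossless part $\dot x=JQx+Bu$ satisfies Assumption~\ref{ass:main} and has the Markov parameter $B_1^\top Q(JQ)B_2=-1$. By Lemma~\ref{lem:split}, this parameter would vanish under (K). Hence perfect cycles exist. For a sufficiently small required power, the optimal efficiency tends to one as the damping tends to zero. No bound below one that is independent of damping and power can therefore hold for this example.

\section{Conclusion}\label{sec:conclusion}

For lossless analytic two-ports satisfying Assumption~\ref{ass:main}, a Carnot-type limit near rest has a single cause, namely an entropy that satisfies the Clausius equality. Without it, arbitrarily small cycles attain efficiency one. For constant interconnection and input matrices, the entropy leads to a scalar storage coordinate. In the block-diagonal class of Corollary~\ref{cor:block}, storage that is irreducibly multi-dimensional near rest therefore admits no Carnot bound at all.

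It remains open what replaces the dichotomy when the free motion produces entropy or the linearization is uncontrollable. A further question is how far the local entropy extends when a whole energy well contains no perfect cycle.

\section*{Appendix}

The following lemma reduces Port~1 to a single input by means of a lossless feedback.

\begin{lemma}[Reduction to one input]\label{lem:gyrator}
Let $(A,B)$ be a real controllable pair with $A=-A^\top$. Then $(A+BWB^\top,Bv)$ is controllable for some real $W=-W^\top$ and some real vector $v$.
\end{lemma}
\begin{pf}
Choose $W$ so that $\hat A=A+BWB^\top$ has the largest possible number of distinct eigenvalues. The pair $(\hat A,B)$ is controllable, so $B^\top$ is injective on every complex eigenspace. Suppose that one eigenspace contains orthonormal vectors $e_1,e_2$, and put $a_j=B^\top e_j$. These two vectors are independent.

For each real skew-symmetric $Y$, the compression of the Hermitian matrix $iBYB^\top$ to this eigenspace is a multiple of the identity. Otherwise, replacing $W$ by $W+\varepsilon Y$ would split the eigenvalue. Thus $\bar a_1^\top Ya_2=0$ for all $Y$, which gives $a_2=\gamma\bar a_1$ for some $\gamma\in\mathbb C$. Equality of the diagonal entries then reads $(1+|\gamma|^2)\bar a_1^\top Ya_1=0$. So $a_1$ is parallel to $\bar a_1$, and hence to $a_2$, a contradiction.

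All eigenvalues of $\hat A$ are therefore simple. It remains to choose a real $v$ with $v^\top B^\top e\ne0$ for each of the finitely many eigendirections $e$. \End
\end{pf}

\begin{thebibliography}{99}

\bibitem[Bar-David(1974)]{BarDavid1974}
Bar-David, I. (1974). An implicit sampling theorem for bounded bandlimited functions. \emph{Information and Control}, 24, 36--44.

\bibitem[Bonnard(1981)]{Bonnard1981}
Bonnard, B. (1981). Contr\^olabilit\'e des syst\`emes non lin\'eaires. \emph{C. R. Acad. Sci. Paris}, 292, 535--537.

\bibitem[Bony(1969)]{Bony1969}
Bony, J.-M. (1969). Principe du maximum, in\'egalit\'e de Harnack et unicit\'e du probl\`eme de Cauchy pour les op\'erateurs elliptiques d\'eg\'en\'er\'es. \emph{Ann. Inst. Fourier}, 19, 277--304.

\bibitem[Brezis(1970)]{Brezis1970}
Brezis, H. (1970). On a characterization of flow-invariant sets. \emph{Comm. Pure Appl. Math.}, 23, 261--263.

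\bibitem[Carath\'eodory(1909)]{Caratheodory1909}
Carath\'eodory, C. (1909). Untersuchungen \"uber die Grundlagen der Thermodynamik. \emph{Math. Ann.}, 67, 355--386.

\bibitem[Feinberg and Lavine(2023)]{Feinberg2023}
Feinberg, M. and Lavine, R.B. (2023). Entropy and thermodynamic temperature in nonequilibrium classical thermodynamics as immediate consequences of the Hahn--Banach theorem: I. Existence. arXiv:2308.08636.

\bibitem[Isidori(1995)]{Isidori1995}
Isidori, A. (1995). \emph{Nonlinear Control Systems}, 3rd edition. Springer.

\bibitem[Krener(1974)]{Krener1974}
Krener, A.J. (1974). A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. \emph{SIAM J. Control}, 12, 43--52.

\bibitem[Landsberg(1964)]{Landsberg1964}
Landsberg, P.T. (1964). A deduction of Carath\'eodory's principle from Kelvin's principle. \emph{Nature}, 201, 485--486.

\bibitem[Langer(1931)]{Langer1931}
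Langer, R.E. (1931). On the zeros of exponential sums and integrals. \emph{Bull. Amer. Math. Soc.}, 37, 213--239.

\bibitem[Lieb and Yngvason(1999)]{Lieb1999}
Lieb, E.H. and Yngvason, J. (1999). The physics and mathematics of the second law of thermodynamics. \emph{Physics Reports}, 310, 1--96.

\bibitem[Lobry(1974)]{Lobry1974}
Lobry, C. (1974). Controllability of nonlinear systems on compact manifolds. \emph{SIAM J. Control}, 12, 1--4.

\bibitem[Manley and Rowe(1956)]{Manley1956}
Manley, J.M. and Rowe, H.E. (1956). Some general properties of nonlinear elements, Part I. General energy relations. \emph{Proc. IRE}, 44, 904--913.

\bibitem[Moussu(1982)]{Moussu1982}
Moussu, R. (1982). Une d\'emonstration g\'eom\'etrique d'un th\'eor\`eme de Lyapunov--Poincar\'e. \emph{Ast\'erisque}, 98--99, 216--223.

\bibitem[Pan et~al.(2026)]{Pan2026}
Pan, G., Worthmann, K., Schaller, M., and Faulwasser, T. (2026). Optimal energy conversion -- A port-Hamiltonian approach. arXiv:2610.21790.

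\bibitem[van~der Schaft(2021)]{Schaft2021a}
van der Schaft, A. (2021). Classical thermodynamics revisited: A systems and control perspective. \emph{IEEE Control Systems Magazine}, 41(5). arXiv:2010.04213.

\bibitem[van~der Schaft and Jeltsema(2021)]{Schaft2021}
van der Schaft, A. and Jeltsema, D. (2021). On energy conversion in port-Hamiltonian systems. arXiv:2103.09116.

\bibitem[van~der Schaft and Jeltsema(2022)]{Schaft2022}
van der Schaft, A. and Jeltsema, D. (2022). Limits to energy conversion. \emph{IEEE Trans. Automat. Control}, 67(1). arXiv:2006.15953.

\bibitem[Willems(1972)]{Willems1972}
Willems, J.C. (1972). Dissipative dynamical systems, Part I: General theory. \emph{Arch. Rational Mech. Anal.}, 45, 321--351.

\end{thebibliography}
\end{document}
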